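\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Subgeometric Convergence of the Non-Centered pCN Sampler for Multi-layered Gaussian Priors with the Exponential Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study how fast the non-centered preconditioned Crank--Nicolson sampler converges for the multi-layered Gaussian priors of Emzir et al. We work on the torus of dimension $d\le3$, with the exponential link, the last layer integrated out, a fixed step size $0<s<1$, and finitely many noisy linear measurements that do not all vanish on constants. Let $\delta(k)$ be the worst total variation error after $k$ steps from a warm start. For two hyperprior layers, we prove that $-\ln\delta(k)$ has the exact order $(\ln k)^{7/6}$, $\ln k\,(\ln\ln k)^2$ and $\ln k\,\ln\ln k$ in dimensions one, two and three. Deeper priors converge no faster. For one hyperprior layer the convergence is stretched exponential, with exact exponent $2/(3-\sqrt{1-s^2})$ when $d=2$. It follows that, with at least one hyperprior layer, the spectral gap of the Galerkin sampler tends to zero under refinement.
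\end{abstract}

\section{Introduction}

A Mat\'ern field can be written as the solution of a stochastic partial differential equation \cite{Lindgren}, and it becomes non-stationary when its length-scale is a function of a second Gaussian field \cite{Roininen}. Repeating this construction gives a deep, or multi-layered, Gaussian prior \cite{Dunlop}. Emzir, Lasanen, Purisha, Roininen and S\"arkk\"a \cite{Emzir} proved that Galerkin approximations of these priors converge on the torus of dimension $d\le3$, together with their posteriors. Their theory allows the unbounded link $\kappa=e^u$ between one layer and the inverse length-scale of the next. They use this link, with one and two hyperprior layers, in denoising and tomography.

Their posterior is sampled as proposed in \cite{Dunlop}. The last layer is integrated out, and the preconditioned Crank--Nicolson (pCN) algorithm \cite{Cotter} is applied to the white noises that drive the other layers. Such non-centered algorithms are chosen for their robustness under refinement, for which \cite{Chen} gives numerical evidence. The theoretical motivation quoted in \cite{Emzir} is the dimension-independent spectral gap of Hairer, Stuart and Vollmer \cite{Hairer}. It is therefore natural to try to add a uniform spectral gap to the convergence theory of \cite{Emzir}.

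The theorem of \cite{Hairer} assumes Lipschitz conditions on the potential and a lower bound on the acceptance probability. Gaps have since been obtained for smooth convex potentials \cite{ALPW1} and under other regularity conditions \cite{Kim}. Subgeometric upper bounds, again with a condition on the acceptance ratio, are given in \cite{Durmus}. In the negative direction, \cite{Bandeira} constructs regression problems in which pCN is slow from a cold start as the sample size grows. For deep priors with a clipped link, as used in \cite{Latz}, a gap follows from a simple comparison (Remark~\ref{rem:assumptions}). We know of no earlier rate, upper or lower, for the exponential link.

The main contribution of this article is to show that this gap does not exist, and to find the rates that replace it. Fix a step size $0<s<1$ and linear measurements with Gaussian noise that do not all vanish on constants, as specified in Section~\ref{sec:model}. Let $J$ be the number of hyperprior layers and $\delta(k)$ the worst total variation error after $k$ steps from a warm start. For $J=2$ we prove that
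\begin{equation}\label{eq:psi}
-\ln\delta(k)\asymp\psi_d(k):=
\begin{cases}
(\ln k)^{7/6},&d=1,\\
\ln k\,(\ln\ln k)^2,&d=2,\\
\ln k\,\ln\ln k,&d=3.
\end{cases}
\end{equation}
The bound $\delta(k)\ge e^{-C\psi_d(k)}$ holds for every $J\ge2$, so the convergence is at best slightly faster than polynomial. For $J=1$ it is stretched exponential, and we find the exact exponent when $d=2$. Thus the second hyperprior layer, which improves the reconstructions in \cite{Emzir}, changes the type of convergence of the sampler.

The cause is the constant mode on the torus. When the first layer $u_0$ is very negative, the next layer $u_1$ is close to a huge constant whose sign is that of $\ip{w_1}{e^{\nu u_0}}$. Here $w_1$ is the driving noise and $\nu=2-d/2$. A negative sign makes the likelihood extremely small. The weight $e^{\nu u_0}$ is concentrated near the maximum of $u_0$, so the chain is trapped if $w_1$ is negative wherever a proposal is likely to put this maximum. The rates \eqref{eq:psi} come from comparing the $H^2$ cost of holding a maximum in place with the cost of moving it.

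That states with small acceptance probability prevent geometric convergence goes back to Roberts and Tweedie \cite{Roberts}. We use a quantitative form of this idea, together with the weak Poincar\'e method, both developed in \cite{ALPW2}. The link between hypercontractivity and spectral gaps is also well known; see \cite{Miclo}.

The article is organized as follows. Section~\ref{sec:model} describes the model and the sampler. Section~\ref{sec:analysis} proves the rates. Section~\ref{sec:galerkin} transfers the lower bounds to finite-dimensional approximations, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Let $\T^d=\mathbb R^d/\mathbb Z^d$ with $d\le3$, and let $\nu=2-d/2$. We write $|x|$ for the distance to the origin, $B(x,t)$ for balls, and $B_t=B(0,t)$. The $L^2(\T^d)$ norm is $\|\cdot\|$, Fourier coefficients are $\widehat f(l)$, and $\osc f=\max f-\min f$. The $\alpha$-H\"older norm, which includes the supremum norm, is $\|\cdot\|_\alpha$. We fix $\kappa_0>0$ and use $\|f\|_{H^2}=\|(\kappa_0^2-\Delta)f\|$. For continuous $u$, put
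\[
r(u)=\max\{r\le1/4:\ |u(x)-u(x')|\le1\text{ whenever }|x-x'|\le r\},
\]
so that $r(u)\ge\min(1/4,\|u\|_\alpha^{-1/\alpha})$. We fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/2$ and vanishes for $|x|\ge1$. Positive constants $c,C$ may change from line to line. They may depend on the model, the data and $s$, as may the constants in $\asymp$.

\section{Bayesian inference algorithm}\label{sec:model}

For $u\in C(\T^d)$, write $\kappa=e^u$ and $S_ug=(\kappa^2-\Delta)^{-1}(\kappa^\nu g)$. By \cite[Lemma 3.1]{Emzir},
\begin{equation}\label{eq:Snorm}
\|S_u\|_{L^2,H^2}\le Ce^{C\|u\|_\infty}.
\end{equation}
Given independent white noises $w_0,\dots,w_J$ with $J\ge1$, the layers are
\[
u_{-1}=\ln\kappa_0,\qquad u_j=S_{u_{j-1}}w_j,\quad j=0,\dots,J.
\]
As in \cite[Section 3]{Emzir}, the noise amplitudes are set to one, and operators act on white noise through its series expansion.

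The data are $y_i=\int u_J\,dh_i+e_i$, $i=1,\dots,m$, where $e\sim N(0,\mathbf E)$ and $\mathbf E$ is positive definite. We assume throughout that
\begin{equation}\label{eq:H}
\text{each $h_i$ is a finite signed measure in $H^{-1}(\T^d)$, and some $b_i:=h_i(\T^d)$ is nonzero.}
\end{equation}
This covers local averages, point values for $d=1$, and integrals over line segments for $d=2$. The last two are the examples of \cite{Emzir}. After an orthogonal transformation of the data, we have $b_1\ne0$ and $b_2=\dots=b_m=0$.

Let $\phi_i=(\kappa^2-\Delta)^{-1}h_i$. Given $u_{J-1}=u$, the likelihood is proportional to
\[
\Lambda(u)=(\det\mathbf Q)^{-1/2}\exp\big(-\tfrac12y^\top\mathbf Q^{-1}y\big),\qquad
\mathbf Q=\mathbf E+\big(\ip{\kappa^\nu\phi_i}{\kappa^\nu\phi_{i'}}\big)_{i,i'}.
\]
Let $\gamma$ be the prior law of $w=(w_0,\dots,w_{J-1})$. The posterior is $\mu=L\gamma$, where the density $L(w)\propto\Lambda(u_{J-1})$ is positive and bounded.

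Fix $0<s<1$ and put $\rho=\sqrt{1-s^2}$. The sampler of \cite[Section 4.1]{Emzir} proposes $w'=\rho w+s\zeta$, with independent $\zeta\sim\gamma$, and accepts with probability $\min(1,L(w')/L(w))$. We denote the layers of $w'$ by $u_j'$, the proposal kernel by $\mathsf M$ and the transition kernel by $P$. The acceptance probability and the warm-start error are
\[
a(w)=\E[\min(1,L(w')/L(w))\mid w],\qquad
\delta(k)=\sup_{\mu_0\le2\mu}\|\mu_0P^k-\mu\|_{\rm TV},
\]
where the supremum is over probability measures.

We use four standard Gaussian facts. In the first three, $\zeta$ is a single white noise and $\xi=(\kappa_0^2-\Delta)^{-1}(\kappa_0^\nu\zeta)$ has the law of $u_0$. Its Cameron--Martin norm is $\kappa_0^{-\nu}\|\cdot\|_{H^2}$. See \cite{Bogachev}.
\begin{itemize}
\item[(G1)] If $S:L^2\to H^2$ is bounded and $\alpha<\min(1,\nu)$, then $\Prob(\|S\zeta\|_\alpha>C_\alpha\|S\|x)\le e^{-x^2}$ for $x\ge1$. This combines Sobolev embedding, Kolmogorov's criterion and Gaussian concentration.
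\item[(G2)] For symmetric $B$, the Cameron--Martin formula gives $\Prob(\xi\in f+B)\ge e^{-C\|f\|_{H^2}^2}\Prob(\xi\in B)$. If $\gamma^g$ is the translate of $\gamma$ by $(g_0,\dots,g_{J-1})$, the same formula and the Cauchy--Schwarz inequality give $\gamma(A)\ge\gamma^g(A)^2\exp(-\sum_j\|g_j\|^2)$.
\item[(G3)] By Borell's isoperimetric inequality, with probability at least $1-e^{-cT^2}$ there is an $f$ with $\|f\|_{H^2}\le T$ and $\|\xi-f\|_\infty\le C$.
\item[(G4)] The operator $\mathsf M$ is positive semidefinite on $L^2(\gamma)$. Hypercontractivity \cite{Nelson} and its reverse form \cite{Borell} give
\[
\ip{1_A}{\mathsf M1_A}_\gamma\le\gamma(A)^{2/(1+\rho)},\qquad
\ip{1_A}{\mathsf M1_B}_\gamma\ge(\gamma(A)\gamma(B))^{1/(1-\rho)}.
\]
\end{itemize}

\section{Convergence analysis}\label{sec:analysis}

We first reduce the problem to the lower tail of the acceptance probability.

\begin{lem}\label{lem:chain}
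For all sufficiently small $\epsilon>0$ and all $k\ge1$,
\begin{equation}\label{eq:lower}
\delta(k)\ge\tfrac14\,\mu(a\le\epsilon)\,(1-2\epsilon)^k.
\end{equation}
If $1/a$ has finite moments of all orders under $\gamma$, then also
\begin{equation}\label{eq:upper}
\delta(k)^2\le e^{-ck\epsilon}+C\gamma(a\le\epsilon).
\end{equation}
\end{lem}

\begin{proof}
By reversibility, $2\delta(k)$ is the supremum of $\|P^kf\|_{L^1(\mu)}$ over $|f|\le1$ with $\mu(f)=0$. Introduce the symmetric measure and the Dirichlet form
\begin{align*}
\Gamma(dw,dw')&=\min(L(w),L(w'))\,\mathsf M(w,dw')\gamma(dw),\\
\mathcal E(f)&=\ip{f}{(I-P)f}_\mu=\tfrac12\int(f(w)-f(w'))^2\,d\Gamma.
\end{align*}
Since $\min(L,L')=\int_0^\infty1_{L>z}1_{L'>z}\,dz$ and $\mathsf M$ is positive semidefinite, so is $P$ (see also \cite{Rudolf}).

Let $A=\{a\le\epsilon\}$. As $a>0$, we have $\mu(A)\le1/2$ for small $\epsilon$. The function $f=1_A-\mu(A)$ satisfies $\mu(f^2)\ge\mu(A)/2$ and $\mathcal E(f)\le\epsilon\mu(A)$. If $\mu(A)>0$, Jensen's inequality for the spectral measure of $f$ gives
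\begin{equation}\label{eq:jensen}
2\delta(k)\ge\ip{f}{P^kf}_\mu\ge\mu(f^2)\big(1-\mathcal E(f)/\mu(f^2)\big)^k.
\end{equation}
This proves \eqref{eq:lower}.

For \eqref{eq:upper}, consider the chain of accepted moves. It is reversible with respect to $a\mu/\bar a$, where $\bar a=\mu(a)$. Let now $A$ be any set with $\int_Aa\,d\mu\le\bar a/2$, and put $A_z=A\cap\{L>z\}$. Since $\mu(A^c)\ge\bar a/2$ and $L$ is bounded, the set $B=A^c\cap\{L\ge\bar a/4\}$ has $\gamma(B)\ge c$. Moreover, $\min(L(w),L(w'))\ge cL(w)$ for $w'\in B$. By (G4),
\[
\Gamma(A\times A)\le\int_0^\infty\gamma(A_z)^{2/(1+\rho)}dz,\qquad
\Gamma(A\times A^c)\ge c\int_0^\infty\gamma(A_z)^{1/(1-\rho)}dz.
\]
Choose $n$ with $1+1/n<2/(1+\rho)$. H\"older's inequality and $\gamma(a^{-n})<\infty$ give $\int_{A_z}a\,d\gamma\ge c\gamma(A_z)^{1+1/n}$. Treating small and large values of $\gamma(A_z)$ separately, we obtain
\[
\gamma(A_z)^{2/(1+\rho)}\le\tfrac12\int_{A_z}a\,d\gamma+C\gamma(A_z)^{1/(1-\rho)}.
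\]
Integrate over $z$ and use $\int_Aa\,d\mu=\Gamma(A\times A)+\Gamma(A\times A^c)$. The result is $\int_Aa\,d\mu\le C\,\Gamma(A\times A^c)$. A reversible chain with positive conductance satisfies a Poincar\'e inequality \cite{Lawler}, so
\[
\int\big(f-\mu(af)/\bar a\big)^2a\,d\mu\le C\mathcal E(f).
\]
For $|f|\le1$ this implies $\operatorname{Var}_\mu f\le C\epsilon^{-1}\mathcal E(f)+4\tau$, where $\tau=\mu(a\le\epsilon)$. Put $v_k=\operatorname{Var}_\mu P^kf$. Positivity of $P$ gives $\mathcal E(P^kf)\le v_k-v_{k+1}$, and hence $v_{k+1}-4\tau\le(1-c\epsilon)(v_k-4\tau)$. Since $\mu\le C\gamma$, iteration proves \eqref{eq:upper}.
\end{proof}

The next lemma describes when the likelihood is small.

\begin{lem}\label{lem:lik}
Let $u\in C(\T^d)$, $M=\max u$ and $r=r(u)$. Then
\begin{equation}\label{eq:lik}
c\,r^C\min(1,e^{dM/2})\le\Lambda(u)\le C\min(1,\|e^{du/2}\|).
\end{equation}
If $d=2$, then also $\Lambda(u)\ge c\min(1,\|e^u\|)/\sqrt{\ln(1/r)}$.
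\end{lem}

\begin{proof}
Since $\mathbf Q\ge\mathbf E$, we have $\Lambda\asymp(\det\mathbf Q)^{-1/2}$ and $\det\mathbf Q\ge c\,\mathbf Q_{11}$. With Hadamard's inequality this gives
\begin{equation}\label{eq:hadamard}
c\prod_{i=1}^m(1+\|\kappa^\nu\phi_i\|)^{-1}\le\Lambda(u)\le C(1+\|\kappa^\nu\phi_1\|)^{-1}.
\end{equation}
We drop the index $i$. Testing the equation for $\phi$ with the constant $1$ gives $\int\kappa^2\phi=b$. Hence $|b|\le\|\kappa^{d/2}\|\,\|\kappa^\nu\phi\|$, which proves the upper bound.

By the maximum principle, $|(\kappa^2-\Delta)^{-1}(\kappa^2g)|\le1$ whenever $|g|\le1$. By duality $\int\kappa^2|\phi|\le|h|(\T^d)$, so the measure $\Delta\phi$ has bounded total variation. Thus, uniformly in $u$,
\begin{equation}\label{eq:phi}
\int\kappa^2|\phi|\le C,\qquad|\widehat\phi(l)|\le C|l|^{-2}\quad(l\ne0),\qquad\|\phi-\widehat\phi(0)\|\le C.
\end{equation}
Testing the equation with $\phi$ gives $\|\nabla\phi\|^2+\|\kappa\phi\|^2\le|b\widehat\phi(0)|+C\|\nabla\phi\|$, and so
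\begin{equation}\label{eq:energy}
\|\kappa\phi\|^2\le C+|b\widehat\phi(0)|.
\end{equation}
We have $\|\kappa\|^2\ge ce^{2M}r^d$, so the probability density $p=\kappa^2/\|\kappa\|^2$ satisfies $\|p\|\le Cr^{-d/2}$. Since $\int p\phi=b/\|\kappa\|^2$,
\[
\big|\widehat\phi(0)-b/\|\kappa\|^2\big|\le C\sum_{l\ne0}|\widehat p(l)|\,|l|^{-2}\le Cr^{-d/2}.
\]
For $d=2$ the sum is at most $C\ln(1/r)$: use $|\widehat p|\le1$ for $|l|\le1/r$ and the Cauchy--Schwarz inequality for the rest. Then \eqref{eq:hadamard}, \eqref{eq:energy} and $b_2=\dots=b_m=0$ prove the last claim.

In every dimension we have obtained $\|\phi\|\le Cr^{-d}(1+|b|e^{-2M})$. If $M\le0$, then $\|\kappa^\nu\phi\|\le Cr^{-d}(1+|b|e^{-dM/2})$, and the lower bound follows. If $M>0$, we need $\int\kappa^{2\nu}\phi^2\le Cr^{-C}$, which is clear on the set $\{\kappa\le1/r\}$. On its complement, \eqref{eq:energy} suffices for $d\ge2$, because then $\nu\le1$.

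For $d=1$, the bound on $\Delta\phi$ gives $|\phi'|\le C$. If $\kappa(x)>1/r$, the average of $|\phi|$ over $B(x,1/\kappa(x))$ is at most $C/\kappa(x)$ by \eqref{eq:phi}. Hence $\kappa(x)|\phi(x)|\le C$, and $\int_{\kappa>1/r}\kappa^3\phi^2\le C\int\kappa^2|\phi|\le C$.
\end{proof}

\subsection{One hyperprior layer}

With one hyperprior layer, the chain is trapped at narrow spikes of $u_0$.

\begin{thm}\label{thm:one}
Let $J=1$, $d\le3$ and $0<s<1$, and assume \eqref{eq:H}. There is $\theta_0>0$ such that, as $k\to\infty$,
\[
k^{\theta_0}\le-\ln\delta(k)\le k^{\theta+o(1)},\qquad\theta=\frac{8-2d}{8-d-d\rho}<1.
\]
If $d=2$, then $-\ln\delta(k)=k^{2/(3-\rho)+o(1)}$.
\end{thm}

\begin{proof}
The proposal is $u_0'=\rho u_0+s\xi$. Put $r=r(u_0)$ and $M=\max u_0$. With probability at least $1/2$ we have $\|\xi\|_{1/3}\le C$, and then $r(u_0')\ge cr$ and $\max u_0'\ge\rho M-C$. Lemma~\ref{lem:lik} therefore gives $a\ge cr^C$. For $d=2$, the inequality $\|e^{u_0}\|\ge ce^Mr$ implies
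\[
\|e^{\rho u_0}\|\ge e^{-(1-\rho)M}\|e^{u_0}\|\ge c\,r^{1-\rho}\|e^{u_0}\|^\rho,
\]
so the lemma gives the better bound $a\ge cr^{1-\rho}/\sqrt{\ln(1/r)}$.

By (G1), $\gamma(r\le\tau)\le\exp(-c_\alpha\tau^{-2\alpha})$ for small $\tau$ and each $\alpha<\min(1,\nu)$. Hence $\gamma(a\le\epsilon)\le\exp(-\epsilon^{-\beta})$ for small $\epsilon$ and some $\beta>0$. When $d=2$, every $\beta<2/(1-\rho)$ is allowed. Taking $\epsilon=k^{-1/(1+\beta)}$ in \eqref{eq:upper} gives $-\ln\delta(k)\ge ck^{\beta/(1+\beta)}$, as required.

For the opposite bound, let $\tau$ be small and $\ell=\ln(1/\tau)$. Put
\[
f(x)=\ell\chi(x/\tau)-3\rho^{-1}\ell\,(1-\chi(x/\tau)).
\]
Then $\|f\|_{H^2}\le C\ell\tau^{-\nu}$. By (G2), the event $A=\{\|u_0-f\|_\infty\le C\}$ has $\gamma(A)\ge\exp(-C\ell^2\tau^{-2\nu})$. On $A$, the function $\kappa=e^{u_0}$ is at most $C/\tau$ everywhere, at least $c/\tau$ on $B_{\tau/2}$, and at most $C\tau^3$ outside $B_\tau$.

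We claim that $\|\phi_i\|_{L^2(B_\tau)}\le C\ell\tau^\nu$ on $A$. Let $g$ be supported in $B_\tau$ with $\|g\|=1$. Let $p$ be the uniform density on $B_{\tau/2}$, and put $g_*=g-p\int g$. By \eqref{eq:phi},
\[
\Big|\int g\Big|\,|\ip{p}{\phi_i}|\le C\tau^{d/2}\tau^{2-d}=C\tau^\nu.
\]
Also $\|g_*\|\le C$, and $|\widehat{g_*}(l)|\le C|l|\tau^{1+d/2}$ because $g_*$ has mean zero. Splitting the Fourier series at $|l|=1/\tau$ and using \eqref{eq:phi} gives $|\ip{g_*}{\phi_i}|\le C\ell\tau^\nu$. This proves the claim.

The claim and \eqref{eq:phi} imply $\|\phi_i\|\le C\tau^{-d/2}$, and therefore $\|\kappa^\nu\phi_i\|\le C\ell$. By \eqref{eq:hadamard}, $\Lambda(u_0)\ge c\ell^{-m}$ on $A$. On the other hand, \eqref{eq:lik} and (G1) give
\[
\E[\Lambda(u_0')\mid u_0]\le C\|e^{d\rho f/2}\|\le C\tau^{d(1-\rho)/2}\quad\text{on }A.
\]
Thus $a\le C\ell^m\tau^{d(1-\rho)/2}$ on $A$, and \eqref{eq:lower} yields
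\[
-\ln\delta(k)\le C\ell^2\tau^{-2\nu}+Ck\ell^m\tau^{d(1-\rho)/2}.
\]
Choosing $\tau^{-2\nu-d(1-\rho)/2}=k$ completes the proof.
\end{proof}

\subsection{Traps for two or more hyperprior layers}

From now on $R$ is a large parameter, and
\[
T=R^{7/6}\quad(d=1),\qquad T=R(\ln R)^\nu\quad(d=2,3).
\]
Thus $T^2\asymp\psi_d(e^{R^2})$. Define
\[
q(u)=\frac{e^{\nu u}}{\|e^{\nu u}\|},\qquad V(u)=\frac{\|e^{\nu u}\|}{\|e^u\|^2}.
\]
We have $V(u)\le e^{4\|u\|_\infty}$, and the Cauchy--Schwarz inequality gives $V(u)\ge e^{-(d/2)\max u}$.

\begin{lem}\label{lem:flat}
Let $u\in C(\T^d)$ and $g\in L^2$, let $\zeta$ be a white noise, and put $v=S_u(g+\zeta)$.
\begin{itemize}
\item[(1)] Almost surely, $v$ takes the value $V(u)\ip{g+\zeta}{q(u)}$ at some point.
\item[(2)] If $R$ is large, $\max u\le-R$, $r(u)\ge R^{-6}$ and $\|g\|\le R^2$, then $\osc v\le e^{-R/4}$ with probability at least $1-e^{-R^2}$.
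\end{itemize}
\end{lem}

\begin{proof}
Let $p=\kappa^2/\|\kappa\|^2$. Testing the equation for $v$ with $1$ shows that the value in (1) is the weighted mean $\int pv$, and $v$ is continuous.

For (2), let $f\in L^2$ and $z=S_uf$. Then $\Delta z=\kappa^2z-\kappa^\nu f$ and $\int pz=\ip{f}{\kappa^\nu}/\|\kappa\|^2$. Hence
\[
\|\Delta z\|\le(1+\|p\|)e^{-\nu R}\|f\|+e^{-2R}\osc z.
\]
Here $\osc z\le C\|\Delta z\|$, $\|p\|\le Cr(u)^{-d/2}$ and $\nu\ge1/2$. So the map $f\mapsto S_uf-\int S_uf$ has norm at most $e^{-R/3}$ from $L^2$ to $H^2$. Now apply (G1).
\end{proof}

The next lemma is the main construction. It gives a profile $f$ and a forcing $g$ that are nearly orthogonal through $q$, but have a very negative pairing after $f$ is multiplied by $\rho$.

\begin{lem}\label{lem:profile}
For large $R$ there are $f\in H^2$ and $g\in L^2$ with $\|f\|_{H^2}+\|g\|\le CT$ and the following properties.
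\begin{itemize}
\item[(1)] $-CR\le f\le-2R$, $\ \rho\kappa_0^{d/2}\int f\le-5R$ and $\rho\int g\le-5R$.
\item[(2)] For each fixed $C_1$, $\ip{g}{q(u)}=o(R)$ uniformly over $\|u-f\|_{1/3}\le C_1$.
\item[(3)] With probability at least $1-Ce^{-R^2}$, the field $u=\rho f+\xi$ satisfies $\max u\le-R$, $r(u)\ge R^{-6}$ and $\rho\ip{g}{q(u)}\le-4R$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{The profile.} Put $\sigma=R^{-1/\nu}$, and define $t\ge\sigma$ and $\omega:(0,2]\to\mathbb R$ by
\[
\begin{array}{c|ccc}
&d=1&d=2&d=3\\\hline
t&R^{-1/3}&R^{-1}\sqrt{\ln R}&R^{-2}\\
\omega(\tau)&\tau&\tau\sqrt{\ln(8/\tau)}&\sqrt\tau
\end{array}
\]
In each case $1/2\le\tau\omega'/\omega\le1$, $|\omega''|\le C\omega/\tau^2$, $\omega\ge c\tau^\nu$ and $R\omega(t)/t^2\asymp\sigma^{-2}$. Let
\[
n(x)=\Big(t^2+\sum_{i=1}^d\sin^2\pi x_i\Big)^{1/2},\qquad F(x)=\omega(n(x)).
\]
Then $n^2\ge t^2+4|x|^2$ and $|D^2F|\le C\omega(n)/n^2$. Integration in polar coordinates bounds $\|F\|_{H^2}^2$ by $C/t$, $C\ln^2R$ and $C\ln R$ in the three dimensions. Hence
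\begin{equation}\label{eq:F}
R\|F\|_{H^2}\le CT,\qquad R|D^2F|\le C\sigma^{-2},\qquad R(F(x)-F(0))\ge c(|x|/\sigma)^\nu-C.
\end{equation}
For the last inequality, its left side is at least $c|x|^2/\sigma^2$ when $|x|\le t$, and at least $cRF(x)\ge cR|x|^\nu$ when $|x|\ge t$.

With constants $K_1,K_2,K_3\ge1$, to be chosen in this order, and $D=B_{9t}$, set
\begin{align*}
f&=-K_1R(1+F)+K_2\chi(\cdot/\sigma),\\
g&=K_3R\sigma^{-d/2}\big(\vartheta1_{B_{\sigma/2}}-1_{D\setminus B_\sigma}-\sigma^{d/2}1_{D^c}\big).
\end{align*}
The number $\vartheta>0$ is determined by $\int ge^{\nu f}=0$. By \eqref{eq:F} and $\nabla F(0)=0$,
\[
f\ge f(0)-C\ \text{ on }B_{\sigma/2},\qquad\int_{B_\sigma^c}e^{\nu(f-f(0))}\le Ce^{-\nu K_2}\sigma^d.
\]
So $\vartheta\le Ce^{-\nu K_2}$, with $C$ independent of $K_2$ and $K_3$. Once the $K_i$ are fixed, we have $\|f\|_{H^2}\le CT$ and $\|g\|^2\le CR^2(t/\sigma)^d\le CT^2$. Property (1) holds for large $R$ if $K_1$ and $K_3$ are large enough.

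\emph{Property (2).} Write $u=f+z$. We may subtract $z(0)$ without changing $q(u)$. Orthogonality and \eqref{eq:F} then give
\[
\Big|\int ge^{\nu(f-f(0)+z)}\Big|\le CR\sigma^{-d/2}\int e^{\nu(f-f(0))}|x|^{1/3}dx\le CR\sigma^{d/2+1/3}.
\]
Since $\|e^{\nu(f-f(0)+z)}\|\ge c\sigma^{d/2}$, we get $|\ip{g}{q(u)}|\le CR\sigma^{1/3}$.

\emph{Property (3).} Write $\partial_z^2v(x)=v(x+z)+v(x-z)-2v(x)$. The Fourier series of $\xi$ gives
\begin{align*}
\E(\xi(x)-\xi(0))^2&\le C\sum_{l\ne0}\min(1,|l|^2|x|^2)|l|^{-4}\le CF(x)^2,\\
\E(\partial_z^2\xi(x))^2&\le C\sum_{l\ne0}\min(1,|l|^4|z|^4)|l|^{-4}\le C|z|^{2\nu}.
\end{align*}
Hence there is $C_0$, independent of the $K_i$, such that with probability at least $1-Ce^{-R^2}$,
\begin{equation}\label{eq:noise}
\|\xi\|_{1/3}\le C_0R,\qquad|\xi(x)-\xi(0)|\le C_0RF(x),\qquad|\partial_z^2\xi(x)|\le C_0
\end{equation}
for all $x$ and all $|z|\le2\sigma$. Indeed, the first bound is (G1). The others hold on a grid of mesh about $R^{-20}$ by a union bound. They extend to all points by the first bound, since $RF\ge c$.

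Fix $K_1$ so that also $\rho K_1\ge2C_0+4$, and assume \eqref{eq:noise}. For large $R$ we then have $\max u\le-R$ and $\|u\|_{1/3}\le R^2$, so $r(u)\ge R^{-6}$. In the rest of the proof, $c$ and $C$ do not depend on $K_2$ or $K_3$. Put
\[
v=-\rho K_1R(1+F)+\xi,\qquad W=e^{\nu(v-\max v)},\qquad I=\int_{D\setminus B_\sigma}W.
\]
If $|x|\ge8t$, then $F(x)\ge4F(0)$, and therefore $v(x)-v(0)\le-RF(x)\le-c(|x|/\sigma)^\nu$. So $v$ attains its maximum at some $x^*\in B_{8t}$, and $\int_{D^c}W\le C\sigma^d$.

By \eqref{eq:F} and \eqref{eq:noise}, $|\partial_z^2v|\le C$ for $|z|\le2\sigma$. At the maximum this gives $W\ge c$ on $B(x^*,\sigma)\subset D$. At a general point it gives $W(x)\le C(W(x+z)+W(x-z))$. Integrating the latter over $B_\sigma$, with $|z|=2\sigma$, gives $\int_{B_\sigma}W\le CI$. Altogether,
\[
I\ge c\sigma^d,\qquad\|W\|^2\le\int W\le CI.
\]
The function $e^{\nu u}$ is a multiple of $W_*=We^{\nu\rho K_2\chi(\cdot/\sigma)}$. If $K_2$ is large enough, then
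\[
\ip{g}{W_*}\le K_3R\sigma^{-d/2}\big(Ce^{-\nu(1-\rho)K_2}-1\big)I\le-\tfrac12K_3R\sigma^{-d/2}I.
\]
As $\|W_*\|\le Ce^{\nu K_2}I^{1/2}$, it follows that $\ip{g}{q(u)}\le-cK_3e^{-\nu K_2}R$. Finally choose $K_3$ large.
\end{proof}

\begin{lem}\label{lem:trap}
Let $J\ge2$. For large $R$, $\mu(a\le e^{-R^2/2})\ge e^{-CT^2}$.
\end{lem}

\begin{proof}
Take $f$ and $g$ from Lemma~\ref{lem:profile}. Put $g_j=\kappa_0^{-\nu}(\kappa_0^2-\Delta)f$ for even $j$ and $g_j=g$ for odd $j$. Then $\|g_j\|\le CT$ and $\rho\int g_j\le-5R$ for all $j$. Draw the current state $w$ from the translated law $\gamma^g$ of (G2).

\emph{The proposal has a very small likelihood.} Its components are $w_j'=\rho g_j+\zeta_j$, with independent white noises $\zeta_j$. Call a field \emph{collapsed} if its maximum is at most $-e^{R/2}$ and its oscillation is at most $e^{-R/4}$. Suppose that
\begin{equation}\label{eq:step}
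\max u_{j-1}'\le-R,\qquad r(u_{j-1}')\ge R^{-6},\qquad\rho\ip{g_j}{q(u_{j-1}')}\le-4R.
\end{equation}
Then $V(u_{j-1}')\ge e^{R/2}$, and $\ip{\zeta_j}{q(u_{j-1}')}$ is conditionally standard normal. By Lemma~\ref{lem:flat}, $u_j'$ is collapsed with conditional probability at least $1-2e^{-R^2}$.

For $j=1$, condition \eqref{eq:step} is supplied by Lemma~\ref{lem:profile}(3). For $j\ge2$ it holds whenever $u_{j-1}'$ is collapsed, because then $q(u_{j-1}')=1+O(e^{-R/4})$. By induction and \eqref{eq:lik},
\begin{equation}\label{eq:collapse}
\Prob\big(L(w')>C\exp(-\tfrac12e^{R/2})\big)\le Ce^{-R^2}.
\end{equation}

\emph{The current state can have a moderate likelihood.} Let $G$ be the event that, for all $j<J$,
\[
\|u_j-f\|_{1/3}\le C_1\quad(j\text{ even}),\qquad\|u_j-\ln\kappa_0\|_\infty\le e^{-R/5}\quad(j\text{ odd}).
\]
The odd condition holds for $j=-1$. We estimate the conditional probability of each condition given the previous ones.

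Let $j$ be even. The resolvent identity gives $\|S_{u_{j-1}}-S_{\ln\kappa_0}\|_{L^2,H^2}\le Ce^{-R/5}$, so $S_{u_{j-1}}g_j=f+o(1)$ in $H^2$. By (G1), the condition has conditional probability at least $1/2$ if $C_1$ is a large constant.

Let $j$ be odd. By Lemmas~\ref{lem:flat}(1) and~\ref{lem:profile}(2), $u_j$ takes the value $V(u_{j-1})(Z+o(R))$, where $Z$ is conditionally standard normal and $1\le V(u_{j-1})\le e^{CR}$. This value is within $e^{-R}$ of $\ln\kappa_0$ with probability at least $e^{-o(R^2)}$. By Lemma~\ref{lem:flat}(2), $\osc u_j\le e^{-R/4}$ except with probability $e^{-R^2}$.

It follows that $\gamma^g(G)\ge e^{-o(R^2)}$. On $G$ we have $\max u_{J-1}\ge-CR$ and $r(u_{J-1})\ge R^{-6}$, so $L\ge e^{-CR}$ by \eqref{eq:lik}.

\emph{Conclusion.} By \eqref{eq:collapse}, $\int_Ga\,d\gamma^g\le Ce^{-R^2}$. Markov's inequality shows that $A=G\cap\{a\le e^{-R^2/2}\}$ has $\gamma^g(A)\ge e^{-o(R^2)}$. By (G2), $\mu(A)\ge e^{-CR}\gamma(A)\ge e^{-CT^2}$.
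\end{proof}

\subsection{The exact rate for two hyperprior layers}

We now show that these traps are optimal when $J=2$. The point is that perturbations of norm $CR$ can move the maximum of any function of norm $T$ to many different places. For $d=2,3$ we create these places by repeated splitting.

\begin{lem}\label{lem:split}
Let $d\in\{2,3\}$, $t\le1/8$, $\lambda\ge6$ and $A>0$. Suppose that $F\in H^2$ has a global maximum at $x_0$ and $\|\Delta F\|_{L^2(B(x_0,t))}\le A$. Then there is $\eta$ with $\|\eta\|_{H^2}\le CA\lambda^{-\nu}$ such that $F+\eta$ has a global maximum in $\{te^{-\lambda}\le|x-x_0|\le t\}$.
\end{lem}

\begin{proof}
Take $x_0=0$, and let $\bar F(\tau)$ and $G(\tau)$ be the means of $F$ and $\Delta F$ over the sphere of radius $\tau$. Then $\bar F'(\tau)=\tau^{1-d}\int_0^\tau G(z)z^{d-1}dz$. Two applications of Hardy's inequality give
\[
\int_0^t\frac{(F(0)-\bar F(\tau))^2}{\tau^{2\nu}}\frac{d\tau}\tau
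\le C\int_0^t\bar F'(\tau)^2\tau^{d-3}d\tau
\le C\int_0^tG(\tau)^2\tau^{d-1}d\tau\le CA^2.
\]
So there is a point $z$, with $\tau=|z|\in[te^{-2\lambda/3},te^{-\lambda/3}]$, at which
\[
F(z)\ge F(0)-\beta,\qquad\beta:=CA\tau^\nu\lambda^{-1/2}.
\]
It suffices to find $\eta$ supported in $B_t$ with $\eta(z)=2\beta$ and $\eta\le\beta/2$ on $B_{te^{-\lambda}}$.

For $d=3$, take $\eta=2\beta\chi(2(\cdot-z)/\tau)$. Its norm is at most $C\beta\tau^{-1/2}=CA\lambda^{-1/2}$. For $d=2$, let $\Theta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and take
\[
\eta(x)=2\beta\tau^{-2}(z\cdot x)\,\Theta\big(3\lambda^{-1}\ln(t/|x|)\big).
\]
On $B_{te^{-\lambda}}$ we have $|\eta|\le2\beta e^{-\lambda/3}\le\beta/2$. The second derivatives vanish outside $\{te^{-\lambda/3}\le|x|\le t\}$, and there they are at most $C\beta/(\tau\lambda|x|)$. Hence $\|\eta\|_{H^2}\le C\beta\tau^{-1}\lambda^{-1/2}=CA/\lambda$.
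\end{proof}

\begin{lem}\label{lem:peaks}
Let $R$ be large and $\|f\|_{H^2}\le T$. There are $n\le R$ functions $\eta_i$ with $\|\eta_i\|_{H^2}\le CR$ such that
\[
\Big\|\frac1n\sum_{i=1}^nq(f+\eta_i)\Big\|\le\frac{CR}T.
\]
\end{lem}

\begin{proof}
\emph{Dimensions two and three.} Put $\ell=\ln R$, $\lambda_j=\ell/(4j^2)$, $t_1=1/2$ and $t_{j+1}=t_je^{-\lambda_j}/4$. Let $j_*=O(\ln\ell)$ be the first index with $(3/2)^{j_*-1}\ge\ell^2$. For $j\le j_*$ we construct a $t_j$-separated set $X_j$ of at least $(3/2)^{j-1}$ points. Each $x\in X_j$ will be a global maximum of some $f+\eta_x$ with
\[
\|\eta_x\|_{H^2}\le C_*R\sum_{i<j}i^{-2}.
\]

Let $X_1$ consist of one maximum of $f$. Given $X_j$, the balls $B(x,t_j/4)$ are disjoint. So for at least half of the points $x\in X_j$,
\[
\|\Delta(f+\eta_x)\|_{L^2(B(x,t_j/4))}\le CT(2/3)^{j/2}+2C_*R.
\]
At each such point apply Lemma~\ref{lem:split} with $t=t_j/4$ and $\lambda=\lambda_j$. The additional perturbation has norm at most
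\[
Cj^2R\big((2/3)^{j/2}+C_*\ell^{-\nu}\big)\le C_*Rj^{-2},
\]
provided that first $C_*$ and then $R$ are large. Here we used $j\le j_*$. The old and new points together form $X_{j+1}$.

We have $t_{j_*}\ge\frac124^{-j_*}R^{-\pi^2/24}\ge R^{-1/2}$. Keep $n=\lceil\ell^2\rceil$ points $x_i$ of $X_{j_*}$. With $\tau=R^{-1/2}/2$, put
\[
\eta_i=\eta_{x_i}+R\tau^\nu\chi((\cdot-x_i)/\tau),
\]
which has norm at most $CR$. Outside $B(x_i,\tau)$, the function $f+\eta_i$ is at least $\sqrt R/2$ below its maximum. Since $r(f+\eta_i)\ge R^{-6}$, we have $q(f+\eta_i)\le R^Ce^{-\sqrt R/4}$ there. The balls are disjoint, so $\|\sum_iq(f+\eta_i)\|\le\sqrt n+1$. This suffices, because $n^{-1/2}\le R/T$.

\emph{Dimension one.} We use a sliding argument of Alexandrov--Bakelman--Pucci type. Suppose that $f$ has a maximum at $0$. For $|\vartheta|\le1/16$, let $x(\vartheta)$ be a global maximum of
\[
F_\vartheta(x)=f(x)+R\cos2\pi(x-\vartheta).
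\]
Comparison with $x=0$ gives $|x(\vartheta)-\vartheta|\le1/16$. Also $f'(x(\vartheta))=2\pi R\sin2\pi(x(\vartheta)-\vartheta)$. Hence, for any interval $I$, the set $\{\vartheta:x(\vartheta)\in I\}$ has diameter at most $|I|+CR^{-1}\int_I|f''|$.

Let $\sigma=R^{-2/3}$, and choose a maximal $\sigma$-separated family of points $x_i=x(\vartheta_i)$, $i=1,\dots,n'$. The intervals $I_i=[x_i-\sigma,x_i+\sigma]$ cover all the points $x(\vartheta)$ and overlap at most three times. Therefore
\[
1/8\le2n'\sigma+CR^{-1}(n'\sigma)^{1/2}T,
\]
and so $cR^{1/3}\le n'\le R^{2/3}$. At least half of the indices satisfy $\|f''\|_{L^2(I_i)}^2\le6T^2/n'\le CR^2$. Keep these, and call their number $n$. As $F_{\vartheta_i}'(x_i)=0$ and $\sigma^{3/2}R=1$, we have $F_{\vartheta_i}\ge F_{\vartheta_i}(x_i)-C$ on $I_i$. Put
\[
\eta_i(x)=R\cos2\pi(x-\vartheta_i)-\big(1+\sigma^{-2}\sin^2\pi(x-x_i)\big)^{1/2}.
\]
Then $\|\eta_i\|_{H^2}\le C(R+\sigma^{-3/2})\le CR$ and $q(f+\eta_i)\le C\sigma^{-1/2}e^{-|x-x_i|/\sigma}$. By separation, $\|\sum_iq(f+\eta_i)\|^2\le Cn$. Finally, $n^{-1/2}\le CR^{-1/6}=CR/T$.
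\end{proof}

\begin{lem}\label{lem:escape}
Let $J=2$. For large $R$, $\gamma(a\le e^{-CR^2})\le e^{-cT^2}$.
\end{lem}

\begin{proof}
By (G3), outside a set of $w_0$ of measure $e^{-cT^2}$ we have $\|u_0-f\|_\infty\le C$ for some $f$ with $\|f\|_{H^2}\le T$. Fix such a $w_0$ and apply Lemma~\ref{lem:peaks} to $\rho f$. The proposal is $u_0'=\rho u_0+s\xi$. By (G2), each event $E_i=\{\|s\xi-\eta_i\|_\infty\le C\}$ has probability at least $e^{-CR^2}$. On $E_i$ we have $0\le q(u_0')\le Cq(\rho f+\eta_i)$ pointwise.

Let $q_1,\dots,q_n$ be independent of each other and of $w_1$, where $q_i$ has the conditional law of $q(u_0')$ given $E_i$. Their average $\bar q$ has norm at most $CR/T$. With $p_i(w_1)=\Prob(\ip{w_1}{q_i}<-R\mid w_1)$, we obtain
\[
\E\prod_{i=1}^np_i(w_1)\le\Prob(\ip{w_1}{\bar q}<-R)\le e^{-cT^2}.
\]
So outside a set of $w_1$ of measure $2^ne^{-cT^2}\le e^{-cT^2/2}$, some $p_i(w_1)$ is at most $1/2$. For such $w_1$, the event $\ip{w_1}{q(u_0')}\ge-R$ has probability at least $e^{-CR^2}$. On this event, the fresh noise in $w_1'$ makes $\ip{w_1'}{q(u_0')}\ge0$ with conditional probability at least $e^{-CR^2}$. By Lemma~\ref{lem:flat}(1) and Fubini's theorem,
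\begin{equation}\label{eq:sign}
\Prob(\max u_1'\ge0\mid w)\ge e^{-CR^2}
\end{equation}
outside a set of $w$ of $\gamma$-measure $e^{-cT^2}$.

If $w\sim\gamma$, then $w'\sim\gamma$. Hence (G1) and \eqref{eq:Snorm} give $\Prob(r(u_1')<e^{-CT})\le2e^{-T^2}$. By Markov's inequality, the conditional probability of this event given $w$ is at most $e^{-T^2/2}$, outside a set of measure $2e^{-T^2/2}$. This is negligible in \eqref{eq:sign}, since $T/R\to\infty$. Outside the exceptional sets, \eqref{eq:lik} and the boundedness of $L$ now give
\[
a(w)\ge c\,\E[L(w')\mid w]\ge e^{-CR^2-CT}.
\]
Since $T\le R^2$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:main}
Let $d\le3$ and $0<s<1$, assume \eqref{eq:H}, and let $\psi_d$ be given by \eqref{eq:psi}. If $J=2$, then for all large $k$,
\[
e^{-C\psi_d(k)}\le\delta(k)\le e^{-c\psi_d(k)}.
\]
The left inequality holds for every $J\ge2$, with $C$ depending on $J$.
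\end{thm}

\begin{proof}
For the left inequality, use \eqref{eq:lower} with $\epsilon=1/k$ and Lemma~\ref{lem:trap} with $R^2=2\ln k$. For the right one, Lemma~\ref{lem:escape} gives $\gamma(a\le\epsilon)\le e^{-c\psi_d(1/\epsilon)}$ for small $\epsilon$. This is smaller than every power of $\epsilon$, so $1/a$ has all moments under $\gamma$. Apply \eqref{eq:upper} with $\epsilon=k^{-1/2}$.
\end{proof}

\begin{remark}\label{rem:assumptions}
The assumptions on the step size, the measurements and the link all matter. For $s=1$ the algorithm is an independence sampler with bounded $L$, and it is uniformly ergodic. If $L$ is also bounded away from zero, comparison of $\mathcal E$ with the Dirichlet form of $\mathsf M$ gives a spectral gap for every $s$. By \eqref{eq:hadamard} and \eqref{eq:energy}, this happens at every depth when $d=2$ and all $b_i$ vanish. It also happens when the link is bounded above and away from zero, because then $\mathbf Q$ is bounded.
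\end{remark}

\section{Finite-dimensional approximations}\label{sec:galerkin}

Let $\mathcal F_N$ be generated by the Fourier coefficients of $w$ that are retained at resolution $N$. We assume that these $\sigma$-algebras increase and exhaust all coefficients. A sequence of $\mathcal F_N$-measurable probability densities $L_N$ is called \emph{consistent} if $L_N\to L$ in $L^1(\gamma)$.

The Galerkin system of \cite[Section 3]{Emzir} is consistent. Theorem 3.6 there gives $u_J^N\to u_J$ in probability in $L^2$, and the tightness in Lemma 3.5 there upgrades this to $C(\T^d)$. The marginal likelihood is the conditional expectation, given $w$, of a fixed bounded continuous function of the last layer. It therefore converges in $L^1(\gamma)$.

Let $\mathrm{gap}_N$ and $\delta_N$ be the $L^2$ spectral gap and the warm-start error of the finite-dimensional pCN chain with target $\mu_N=L_N\gamma$, restricted to $\mathcal F_N$.

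\begin{cor}
Let $J\ge1$, $d\le3$ and $0<s<1$, and assume \eqref{eq:H}. For every consistent approximation, $\mathrm{gap}_N\to0$. Moreover, as $k\to\infty$,
\[
\liminf_{N\to\infty}\delta_N(k)\ge
\begin{cases}
\exp(-k^{\theta+o(1)}),&J=1,\\
\exp(-C\psi_d(k)),&J\ge2.
\end{cases}
\]
\end{cor}

\begin{proof}
Let $A=\{a\le\epsilon\}$ with $\epsilon$ small. The proofs of Theorem~\ref{thm:one} and Lemma~\ref{lem:trap} show that $\mu(A)>0$. Put $g_N=\E_\gamma[1_A\mid\mathcal F_N]$ and $f_N=g_N-\mu_N(g_N)$. Then $|f_N|\le1$, and $f_N\to f=1_A-\mu(A)$ almost surely. Both marginals of $\mathsf M(w,dw')\gamma(dw)$ equal $\gamma$, so consistency gives $\mu_N(f_N^2)\to\mu(f^2)$ and $\mathcal E_N(f_N)\to\mathcal E(f)$. Thus $\limsup_N\mathrm{gap}_N\le2\epsilon$, and $\epsilon$ is arbitrary.

Inequality \eqref{eq:jensen} holds for each finite-dimensional chain with the test function $f_N$. Letting $N\to\infty$ shows that $\liminf_N\delta_N(k)$ satisfies \eqref{eq:lower}. Both lower bounds on $\delta(k)$ were derived from that inequality.
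\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the convergence theory of \cite{Emzir} cannot be completed by a resolution-independent spectral gap for its sampler, for any fixed $0<s<1$ and measurements satisfying \eqref{eq:H}. For two hyperprior layers we found the exact order of $-\ln\delta(k)$ in each dimension $d\le3$. In dimension one, for example, the number of steps needed for accuracy $\epsilon$ is polynomial in $\ln(1/\epsilon)$ with one hyperprior layer, and is $\exp(\Theta((\ln(1/\epsilon))^{6/7}))$ with two.

These are worst-case asymptotic statements, and the traps have small posterior mass. They are compatible with the good average acceptance rates reported in \cite{Emzir,Chen}. We have not determined the exact exponent for $J=1$ in dimensions one and three, nor whether priors with $J\ge3$ converge even more slowly than those with $J=2$.

\begin{thebibliography}{99}

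\bibitem{Lindgren} F. Lindgren, H. Rue, and J. Lindstr\"om, ``An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach,'' \emph{J. R. Stat. Soc. B}, vol. 73, 2011.

\bibitem{Roininen} L. Roininen, M. Girolami, S. Lasanen, and M. Markkanen, ``Hyperpriors for Mat\'ern fields with applications in Bayesian inversion,'' \emph{Inverse Probl. Imaging}, vol. 13, 2019.

\bibitem{Dunlop} M. M. Dunlop, M. A. Girolami, A. M. Stuart, and A. L. Teckentrup, ``How deep are deep Gaussian processes?,'' \emph{J. Mach. Learn. Res.}, vol. 19, 2018.

\bibitem{Emzir} M. Emzir, S. Lasanen, Z. Purisha, L. Roininen, and S. S\"arkk\"a, ``Non-stationary multi-layered Gaussian priors for Bayesian inversion,'' arXiv:2006.15634, 2020.

\bibitem{Cotter} S. L. Cotter, G. O. Roberts, A. M. Stuart, and D. White, ``MCMC methods for functions: modifying old algorithms to make them faster,'' \emph{Statist. Sci.}, vol. 28, 2013.

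\bibitem{Chen} V. Chen, M. M. Dunlop, O. Papaspiliopoulos, and A. M. Stuart, ``Dimension-robust MCMC in Bayesian inverse problems,'' arXiv:1803.03344, 2018.

\bibitem{Hairer} M. Hairer, A. M. Stuart, and S. J. Vollmer, ``Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions,'' \emph{Ann. Appl. Probab.}, vol. 24, 2014.

\bibitem{ALPW1} C. Andrieu, A. Lee, S. Power, and A. Q. Wang, ``Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles,'' arXiv:2211.08959, 2022.

\bibitem{Kim} M. Kim and V. Rao, ``Spectral gap inheritance for Metropolis--Hastings with reversible proposals,'' arXiv:2611.02381, 2026.

\bibitem{Durmus} A. Durmus, G. Fort, and \'E. Moulines, ``Subgeometric rates of convergence in Wasserstein distance for Markov chains,'' arXiv:1402.4577, 2014.

\bibitem{Bandeira} A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang, ``On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions,'' arXiv:2209.02001, 2022.

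\bibitem{Latz} J. Latz, A. L. Teckentrup, and S. Urbainczyk, ``Deep Gaussian process priors for Bayesian image reconstruction,'' arXiv:2412.10248, 2024.

\bibitem{Roberts} G. O. Roberts and R. L. Tweedie, ``Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms,'' \emph{Biometrika}, vol. 83, 1996.

\bibitem{ALPW2} C. Andrieu, A. Lee, S. Power, and A. Q. Wang, ``Weak Poincar\'e inequalities for Markov chains: theory and applications,'' arXiv:2312.11689, 2023.

\bibitem{Miclo} L. Miclo, ``On hyperboundedness and spectrum of Markov operators,'' \emph{Invent. Math.}, vol. 200, 2015.

\bibitem{Bogachev} V. I. Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.

\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.

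\bibitem{Rudolf} D. Rudolf and B. Sprungk, ``On a generalization of the preconditioned Crank--Nicolson Metropolis algorithm,'' \emph{Found. Comput. Math.}, vol. 18, 2018.

\bibitem{Lawler} G. F. Lawler and A. D. Sokal, ``Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality,'' \emph{Trans. Amer. Math. Soc.}, vol. 309, 1988.

\end{thebibliography}

\end{document}
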